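# Robust Sure Screening of Fixed Effects under Crossed Random Effects: A Constant Breakdown Point in Polynomial Time on Every Two-Way Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust screening in linear mixed models has been approached by first removing the random effects with a linear transformation and then applying a robust marginal fit. A linear transformation spreads outliers, and with crossed random effects this is unavoidable: on some designs, every linear statistic free of the effects involves order $\log n$ observations. We construct a nonlinear whitening transformation that removes two crossed sets of arbitrary effects exactly and is stable under outliers. It maps the data to the unit circle and projects them onto a semidefinite set.

The resulting iterative screening procedure runs in polynomial time and tolerates a constant fraction $\varepsilon$ of adversarial responses. It estimates an $s$-sparse coefficient vector at the rate $\sqrt{s\log p/n}+\varepsilon\sqrt{\log(1/\varepsilon)}$, which is minimax up to the last logarithm. This holds on every two-way design in which the number $q$ of estimable effects is at most a fixed fraction of $n$. No connectivity or balance is required, and no variance component is estimated. For bounded $s$, a related polynomial-time estimator withstands any contamination fraction below $1/2-C\sqrt{q/n}$. With three crossed factors, under a standard conjecture on noisy linear equations, polynomial-time screening already fails above $1/3$.

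## 1 Introduction

Linear mixed models (LMMs) often involve two grouping factors, neither of which is nested in the other. Examples are workers and firms (Abowd et al., 1999), customers and products (Ghosh et al., 2022), and patients and raters. The pattern of observed pairs is typically sparse, unbalanced and outside the analyst's control.

When the candidate fixed effects (FEs) far outnumber the observations, the usual first step is sure independence screening (SIS; Fan and Lv, 2008). Ghosh and Thoresen (2026) proposed a robust version for LMMs with independent clusters. They whiten the data once, using a proxy for the covariance of the random effects (REs), and rank the covariates by marginal minimum density power divergence estimates. Dependence is thus handled once, and each covariate costs only a simple regression. Their sure screening theorems concern uncontaminated data, and their breakdown argument concerns the transformed observations. They leave more general dependence and contamination as open directions.

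The underlying question is whether dependence can be removed at reasonable cost without giving up robustness. Each difficulty is well understood on its own.

- For independent data, penalized Huber regression is nearly minimax under adversarial responses (Dalalyan and Thompson, 2019). Diakonikolas et al. (2026) give sharp rates in a related contamination model.
- For clean crossed data, generalized least squares can be computed quickly under conditions on the design (Ghosh et al., 2022).

Much less is known about the two together. The high-breakdown estimators of Bramati and Croux (2007) and Agostinelli and Yohai (2016) rely on independent clusters. Methods that allow crossed factors handle them through $\ell_1$, quantile or Huber-type fits (Maronna and Yohai, 2000; Koller, 2016; Chiang et al., 2026), or through linear contrasts (Halkiewicz, 2026). We show in Section 3.1 that neither convex fits of this kind nor contrasts give a constant breakdown point on all designs. A direct high-breakdown fit of the effects requires satisfying most equations in a system with two unknowns per equation. That problem is hard even to approximate, under the Unique Games Conjecture (O'Donnell et al., 2011).

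In this paper, we answer the question for two crossed factors. The key observation is that the REs need not be fitted. It suffices to measure, in a stable way, how far a residual vector is from being additive, and a semidefinite relaxation does this on every design. The gradient of the measure takes the place of the whitened response. We obtain the following results.

1. An iterative screening procedure tolerates a constant fraction of adversarial responses and nearly attains the minimax rate of the model without REs (Theorem 4.3). Its cost is linear in $p$ per round. This is our main result.
2. Marginal screening attains the optimal signal level even when covariate cells and group labels are corrupted (Theorem 4.2).
3. For bounded sparsity, the breakdown point achievable in polynomial time tends to $1/2$ as $q/n\to0$ (Theorem 4.4).
4. The third result fails for three factors, under a standard hardness conjecture (Theorem 5.1).

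We know of no earlier polynomial-time method with a breakdown point bounded away from zero over all such designs, even for a single FE.

Several ingredients are borrowed. The relaxation is that of angular synchronization (Singer, 2011), which Cucuringu (2016) applied to real-valued offsets. Our rounding step is in the spirit of Bandeira et al. (2013), and our use of Grothendieck's inequality follows Guédon and Vershynin (2016). Those works aim to recover the node variables, whereas we use the relaxation to eliminate them. Refutation of semirandom constraint systems (Guruswami et al., 2022) is a related use of relaxations on arbitrary graphs. We also use the Gaussian-design identity of Brillinger (1982), the polarization device of Gnanadesikan and Kettenring (1972), and hard thresholding with an enlarged model size (Jain et al., 2014).

## 2 Model Framework and Notation

Observation $l\in\{1,\dots,n\}$ has level $u_l$ of the first factor and level $v_l$ of the second. There are $N$ levels in all, each occurring at least once. The *design graph* is the bipartite multigraph with edges $u_lv_l$. Define $Z\in\{0,1\}^{n\times N}$ by $(Zb)_l=b_{u_l}+b_{v_l}$, and let $q=\operatorname{rank}Z$. Then $q$ equals $N$ minus the number of connected components, so $N\le2q$. The clean data satisfy

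$$
y^\circ=X\beta+Zb+\mathbf e,\qquad X=ZB+G,\qquad \beta\in\mathbb R^p. \tag{1}
$$

The effects $b$ and $B$ are arbitrary and may depend on all other variables. The covariates may therefore carry their own level effects, correlated with $b$.

The clustered random-intercept model is the case in which the second factor has one level. Factors nested above either factor are absorbed in $b$. Random slopes on a categorical variable are covered by splitting levels.

Let $\mathcal S_0$ be the support of $\beta$, with $|\mathcal S_0|\le s$. We use the following assumptions.

- **(A0)** $q\le(1-\gamma)n$ for some $\gamma\in(0,1)$.
- **(A1)** The rows of $G$ are independent $N_p(0,\Gamma)$ vectors, independent of $\mathbf e$.
- **(A2)** At most $a^2n/8$ of the errors exceed $\sigma$ in absolute value.
- **(A3)** The eigenvalues of $\Gamma$ lie in $[1/L,L]$.

Here and below,

$$
c_0=\tfrac12\,11^{-4}\,384^{-4/\gamma},\qquad a=\sqrt{c_0}/10,\qquad K=\lceil4/c_0\rceil .
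$$

These constants are not optimized. We condition on $\mathbf e$ throughout, so the errors may be dependent, heteroscedastic and heavy-tailed. If their empirical mean square is $\sigma_0^2$, then (A2) holds with $\sigma=\sqrt8\,\sigma_0/a$.

An adversary sees all the data and all random numbers used by the procedure. For $\varepsilon\le1/2$, it acts in one of three ways.

- **(C1)** It replaces at most $\varepsilon n$ responses.
- **(C2)** It replaces at most $\varepsilon n$ responses, at most $\varepsilon n$ label pairs $(u_l,v_l)$, and at most $\varepsilon n$ entries in *each* column of $X$.
- **(C3)** It replaces at most $\varepsilon n$ whole observations, including their covariates and labels.

We write $y$ for the observed response and $x_j$ for the $j$-th observed covariate. Further, $\|\cdot\|$ is the Euclidean norm, $\|\theta\|_\Gamma^2=\theta^\top\Gamma\theta$, $\iota_j$ is the $j$-th unit vector, and $\bar\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$. Exponentials of vectors are taken entrywise. Tuning inputs are nonrandom.

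## 3 Proposed Robust Screening by Nonlinear Whitening

### 3.1 Limitations of Linear Whitening and Convex Fits

With a random intercept and a proxy $P>0$, the transformation of Ghosh and Thoresen (2026) multiplies a cluster of size $n_i$ by

$$
\mathbb I-\{1-(1+Pn_i)^{-1/2}\}\mathbf 1\mathbf 1^\top/n_i .
$$

An outlier of size $M$ moves every transformed response in its cluster by an amount proportional to $M$. One outlier per cluster therefore leaves no transformed response clean. For one factor, differences of disjoint pairs would limit the spread. For two factors there is no such remedy.

**Proposition 3.1.**

a) *Suppose the design graph has no cycle shorter than $g$, where a repeated pair counts as a cycle of length two. Then every nonzero $w$ with $Z^\top w=0$ has at least $g$ nonzero entries.*

b) *For every $m\ge2$ there is a design with $n=8m$ and $q<n/2$ having the following property. Let $p=1$, assume (A1) with $\Gamma>0$, and fit $(\beta,b)$ jointly by least absolute deviations or Huber regression. Almost surely, four corrupted responses can move the estimate of $\beta$ arbitrarily far.*

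For every fixed degree of at least three, there are regular bipartite graphs with $g$ of order $\log n$ (Erdős and Sachs, 1963). Corrupt each response of such a design independently with a fixed probability $\varepsilon$. Any given linear statistic free of the REs then stays clean with probability at most $(1-\varepsilon)^g\to0$.

### 3.2 The Nonlinear Whitening Transformation

Define the compact convex set

$$
\mathcal C=\big\{(M_{u_lv_l})_{l=1}^n:\ M\in\mathbb C^{N\times N}\text{ Hermitian},\ M\succeq0,\ \operatorname{diag}M=\mathbf 1\big\}.
$$

It contains $e^{iZb}$ for every $b$. For $r\in\mathbb R^n$, let $m(r)$ be the Euclidean projection of $e^{ir}$ onto $\mathcal C$, and put

$$
\rho(r)=\tfrac12\|e^{ir}-m(r)\|^2,\qquad
\psi_l(r)=\operatorname{Im}\big\{e^{ir_l}\,\overline{m_l(r)}\big\},\qquad
D(r)=\sqrt{2\rho(r)/n}.
$$

If $m(r)=e^{iZb}$, then $\psi(r)=\sin(r-Zb)$, which is the sine score of Andrews (1974) before truncation. In general $m(r)$ corresponds to no fitted $b$.

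Draw one vector $\xi\sim N_n(0,\mathbb I)$, independently of the clean data. With $\tau_k=k/K$, define

$$
R(r)=\frac1K\sum_{k=1}^K\tau_k\,\rho(r+\tau_k\xi),\qquad
W(r)=\frac1K\sum_{k=1}^K\tau_k\,\psi(r+\tau_k\xi). \tag{2}
$$

The map $W$ is the proposed whitening transformation. The added noise and the weights make its expected divergence telescope. This guarantees that the signal survives on every design.

### 3.3 The Screening Algorithms

**Algorithm 1 (marginal screening).** *Input:* the data, a scale $h$, and a model size $d$.

1. For each $j$, compute one of the two utilities
$$
U_j=\frac{x_j^\top W(y/h)}n,\qquad V_j=\frac{R(y/h+ax_j)-R(y/h-ax_j)}n .
$$
2. Output the set $\widehat{\mathcal S}$ of the $d$ indices with the largest absolute utility.

Let $H_d$ keep the $d$ entries of a vector that are largest in absolute value. Put $\chi=c_0/(12L^2)$.

**Algorithm 2 (iterative screening).** *Input:* the data, a model size $d$, an initial scale $h_0$, and a number of rounds $T$. Set $\beta^{(0)}=0$. For $t=0,\dots,T-1$:

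1. Update
$$
\beta^{(t+1)}=H_d\Big(\beta^{(t)}+\frac{h_t}{3Ln}X^\top W\big((y-X\beta^{(t)})/h_t\big)\Big).
$$
2. Put $h'=(1-\chi/4)h_t$. If $D\big((y-X\beta^{(t+1)})/h'\big)\le5a$, set $h_{t+1}=h'$. Otherwise set $h_{t+1}=h_t$.

Output $\widehat\beta=\beta^{(T)}$ and its support $\widehat{\mathcal S}$.

**Remark 3.1 (Computation).** Each projection is a convex quadratic semidefinite program whose size does not involve $p$. It can be solved to Euclidean accuracy $\zeta\sqrt n$ in time polynomial in $n$ and $\log(1/\zeta)$. Such an error changes $W$ by at most $\zeta\sqrt n$, and changes $D$ and $R/n$ by $O(\zeta)$. Taking $\zeta$ to be a small multiple of $n^{-1/2}$ affects only the constants below.

All the $U_j$ together, or one round of Algorithm 2, cost at most $K+1$ projections and $O(np)$ further operations. The $V_j$ cost $2K$ projections per covariate.

## 4 Theoretical Guarantees

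All proofs are given in Appendix A.

### 4.1 Population-level Justification

Let $g\sim N_n(0,\mathbb I)$ be independent of $\xi$, and define

$$
\lambda(r,\vartheta)=n^{-1}E\operatorname{div}W(r+\vartheta g).
$$

By Gaussian integration by parts, $n^{-1}E\,G^\top W(r+G\delta)=\lambda(r,\|\delta\|_\Gamma)\,\Gamma\delta$. Thus $\lambda$ is the factor by which the transformation multiplies the signal.

**Theorem 4.1.** *For every design and all $r,r'\in\mathbb R^n$, we have $\psi=\nabla\rho$, and the following hold.*

a) *$\rho(r+Zb)=\rho(r)$ and $\psi(r+Zb)=\psi(r)$ for all $b$, and $Z^\top\psi(r)=0$.*

b) *$\|\psi(r)\|_\infty\le1$, $\|\psi(r)-\psi(r')\|\le2\|e^{ir}-e^{ir'}\|$, and $\rho(r)\le\frac12\sum_l\min(r_l^2,4)$. Changing the value and the labels of one observation changes $\rho$ by at most $2$.*

c) *Under (A0), $E\rho(r+\xi)\ge c_0n$.*

d) *Under (A0), $\tfrac34c_0-\rho(r)/n-\vartheta^2\le\lambda(r,\vartheta)\le2$.*

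The map $W$ inherits Part (a) and the first two bounds of Part (b). Hence it removes the REs exactly, and $\varepsilon n$ arbitrary outliers move it by at most $4\sqrt{\varepsilon n}$. A linear map with these two properties must be zero. Part (d) shows that $W$ nevertheless retains a constant share of the signal.

### 4.2 Sure Screening Property of the Marginal Procedure

**Theorem 4.2.** *Assume (A0)–(A2) and $\max_j\Gamma_{jj}\le1$. Let $\nu=\min_{j\in\mathcal S_0}|(\Gamma\beta)_j|>0$, $h\ge(\|\beta\|_\Gamma+2\sigma)/a$ and $\omega\ge1$. There is a constant $C=C(\gamma)$ such that, for every*

$$
d\ge C\lambda_{\max}(\Gamma)\|\beta\|_\Gamma^2/\nu^2,
$$

*Algorithm 1 satisfies $P(\mathcal S_0\subseteq\widehat{\mathcal S})\ge1-Cp\,e^{-\omega}$ in each of the following cases.*

a) *The utilities are $U_j$, the contamination is (C1), and $\nu\ge Ch(\bar\varepsilon+\sqrt{\omega/n})$.*

b) *The utilities are $V_j$, the contamination is (C2), and $\nu\ge Ch(\varepsilon+\sqrt{\omega/n})$.*

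Suppose that $h$ is bounded, $\nu\asymp n^{-\kappa}$, $\varepsilon=o(n^{-\kappa})$ and $\log p=o(n^{1-2\kappa})$. Part (b) then gives the classical model size $O(n^{2\kappa}\lambda_{\max}(\Gamma))$, with failure probability $\exp(-cn^{1-2\kappa})$. These are now guarantees for the contaminated sample.

### 4.3 Sure Screening and Estimation by the Iterative Procedure

Marginal screening requires contamination smaller than the marginal signal. Iteration replaces this by a condition on the coefficients themselves.

**Theorem 4.3.** *Assume (A0)–(A3), (C1) and $p\ge n$. There are constants $c,C>0$, depending only on $\gamma$ and $L$, such that the following holds. Suppose that*

$$
\varepsilon\le c,\qquad Cs\le d\le cn/\log p,\qquad T\le p,\qquad h_0\ge(\sqrt L\|\beta\|+2\sigma)/a .
$$

*Then, with probability at least $1-p^{-d}$, the output of Algorithm 2 has both of the following properties.*

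a) *It satisfies*
$$
\|\widehat\beta-\beta\|\le C\sigma\Big(\sqrt{\frac{d\log p}n}+\varepsilon\sqrt{\log\frac1\varepsilon}\Big)+C(1-c)^Th_0 .
$$

b) *The set $\widehat{\mathcal S}$ has at most $d$ elements and contains every $j$ for which $|\beta_j|$ exceeds this bound.*

The algorithm does not use $\sigma$ or $\varepsilon$. It needs only a crude upper bound $h_0$, since $O(\log(nh_0/\sigma))$ rounds make the last term negligible. The bound does not depend on the size of the REs or on the geometry of the design. In particular, it holds on the designs of Proposition 3.1.

### 4.4 Robustness Guarantees

The constant $c$ in Theorem 4.3 is small. Using several frequencies gives a nearly maximal breakdown point. For an integer $J\ge2$, put $f_k=2(J-k)/J^2$ and

$$
F(r)=\frac1n\sum_{k=1}^{J-1}f_k\max_{m\in\mathcal C}\operatorname{Re}\sum_{l=1}^ne^{ikr_l}\,\overline{m_l}.
$$

**Theorem 4.4.** *There is an absolute constant $C_0$ such that the following holds. Assume (A1) and (C3), let $\eta\in(0,1/2)$, and suppose that*

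$$
\varepsilon\le\tfrac12-C_0\sqrt{q/n}-\eta .
$$

*Suppose that at most $\eta n/10$ errors exceed $\sigma>0$ in absolute value. Take $J=\lceil C_0/\eta^2\rceil$ and $h=C_0J\sigma/\sqrt\eta$. Let $\mathcal B$ be a nonrandom finite set containing a point $\beta^*$ with $\|\beta^*-\beta\|_\Gamma\le\sigma$. Then every maximizer $\widehat\beta$ of $F((y-X\beta')/h)$ over $\beta'\in\mathcal B$ satisfies*

$$
\|\widehat\beta-\beta\|_\Gamma<h
$$

*with probability at least $1-(|\mathcal B|+1)e^{-\eta^2n/2}$.*

Assume (A3) and $\|\beta\|\le A\sigma$ with $A\ge1$. One may take $\mathcal B$ to be a grid of $s$-sparse vectors, of size at most $(CpA\sqrt{Ls})^s$. The running time is then polynomial for bounded $s$, and the support of $\widehat\beta$ contains every $j$ with $|\beta_j|\ge\sqrt Lh$. The error bound does not depend on $A$.

The next result shows how little room is left.

**Proposition 4.5.** *The following hold on every design under (C1).*

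a) *Let $b=0$, $B=0$, $\Gamma=\mathbb I$ and $\mathbf e\sim N_n(0,\sigma_0^2\mathbb I)$. Let $\beta=\theta\iota_j$, with $j$ uniform and $0<\theta\le\varepsilon\sigma_0$. If $\varepsilon n\to\infty$, the adversary can ensure that every procedure of model size $d$ retains $j$ with probability at most $d/p+o(1)$.*

b) *If $\varepsilon n\ge\lceil(n-q)/2\rceil$, then no estimator of $\beta$ has bounded error.*

Even without REs or contamination, the minimax estimation rate for Gaussian errors and isotropic Gaussian design is $\sigma_0\sqrt{s\log(p/s)/n}$ (Raskutti et al., 2011). So, for $d\asymp s\le\sqrt p$, Theorem 4.3 is optimal up to the factor $\sqrt{\log(1/\varepsilon)}$. The dependence on $\varepsilon$ in Theorem 4.2(b) is optimal, and so is the limit $1/2$ in Theorem 4.4.

## 5 A Computational Barrier for Three Crossed Factors

Consider three factors with $N$ levels each. Let there be $n=\lfloor N^\kappa\rfloor$ observations, whose levels $(u_l,v_l,w_l)$ are independent and uniform. We use the following form of the conjecture that noisy sparse linear equations are hard.

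- **(H)** For some $\kappa\in(1,3/2)$, every fixed prime $Q$ and every fixed $\eta\in(0,1)$, each polynomial-time test has advantage $o(1)$ in distinguishing the following two laws of the levels and labels $\ell_l\in\{0,\dots,Q-1\}$. Under the *null* law, the labels are independent and uniform. Under the *planted* law, $b$ is uniform on $\{0,\dots,Q-1\}^{3N}$. Independently for each $l$, the label is $b_{u_l}+b_{v_l}+b_{w_l}\bmod Q$ with probability $1-\eta$, and is uniform otherwise.

The binary form goes back to Alekhnovich (2003). Supporting lower bounds for statistical query and sum-of-squares algorithms are given by Feldman et al. (2018) and Kothari et al. (2017).

**Theorem 5.1.** *Fix $\varepsilon\in(1/3,1/2)$ and a sufficiently large constant $\theta$. Consider such a random design with two or three factors, under (C1). Let $p=n$, let $X$ have independent standard normal entries, let the errors be independent and uniform on $[0,1)$, and let $\beta=\theta\iota_j$ with $j$ uniform.*

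a) *With two factors, $j$ can be identified in polynomial time with probability tending to one. With three factors, the same is possible if running time is unrestricted.*

b) *Assume (H), and take $\kappa$ as given there. With three factors, there are effects and a contamination scheme under which every polynomial-time procedure of model size $d$ retains $j$ with probability at most $d/p+o(1)$.*

On these designs, the third factor leaves the statistical problem solvable but, under (H), makes it computationally intractable.

## 6 Concluding Remarks

Removing dependence once and then screening by inner products is compatible with a constant fraction of outliers, provided that the transformation is nonlinear. For two crossed factors, a single semidefinite construction achieves this on every design.

The results have limitations. The within-level variation of the covariates is Gaussian, and continuous random slopes are not covered. Covariates that are constant within levels are excluded, since their coefficients are not identified when $b$ is unrestricted. The constants are far too conservative to serve as tuning rules, and no numerical study is reported. The estimator of Theorem 4.4 is exponential in $s$. Theorem 5.1(b) is conditional, and it leaves open whether every three-way design allows some small constant contamination level in polynomial time.

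## Appendix A: Proofs of the Results

We use the following standard facts. For (T1)–(T4), see Vershynin (2018) and Boucheron et al. (2013). For (T5), see Haagerup (1987).

- **(T1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\Lambda\sqrt{2\omega}$ with probability at most $e^{-\omega}$. An $n\times k$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt k+\sqrt{2\omega}$, except with probability $e^{-\omega}$.
- **(T2)** (Sudakov–Fernique.) If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.
- **(T3)** A function of $n$ independent variables, with differences bounded by $\Lambda$, exceeds its mean by $x$ with probability at most $\exp\{-2x^2/(n\Lambda^2)\}$.
- **(T4)** For independent bounded processes $\phi_l$ and independent uniform signs $\mathsf s_l$, symmetrization and contraction give
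$$
E\sup\sum_l|\phi_l|\le\sup\sum_lE|\phi_l|+2E\sup\sum_l\mathsf s_l\phi_l .
$$
- **(T5)** (Complex Grothendieck inequality.) For all $\alpha\in\mathbb C^n$,
$$
\max_{m\in\mathcal C}\Big|\sum_l\alpha_l\overline{m_l}\Big|\le2\max_{|z_u|=1\ \forall u}\Big|\sum_l\alpha_lz_{u_l}z_{v_l}\Big| .
$$

We also note that a normal variable with variance at least one, reduced modulo $2\pi$, has density at most $(2\pi)^{-1/2}+(2\pi)^{-1}<1$.

### A.1 Proof of Proposition 3.1

For Part (a), suppose the support of $w$ has fewer than $g$ edges. It is then a forest, and $Z^\top w$ is nonzero at any of its leaves.

For Part (b), arrange $2m$ layers, of two levels each, in a circle. Even layers belong to the first factor. Observe all four pairs between consecutive layers, so that $n=8m$ and $q=4m-1$. Put $o_l=(-1)^k$ for observations joining layers $k$ and $k+1$. Then $Z^\top o=0$.

Let $w$ equal $2mM$ on the four observations joining layers $0$ and $1$, and zero elsewhere. The alternating sum of $w-Mo$ around the circle is zero. Hence $w-Mo=Zb'$ for some $b'$ that is constant on layers. After $w$ is added to the response, the residual at a trial coefficient $t$, with effects $b+b'$, is

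$$
Mo+\mathbf e-(t-\beta)x_1 .
$$

Let $c_H$ be the Huber constant, with $c_H=0$ for absolute deviations. Suppose that

$$
|t-\beta|<(M-c_H-\|\mathbf e\|_\infty)/\|x_1\|_\infty .
$$

Every residual then has the sign of $o_l$ and lies in the linear part of the loss. Since $Z^\top o=0$, the effects $b+b'$ are optimal for this $t$. The profiled loss is therefore affine on this interval. Its slope is proportional to $o^\top x_1=o^\top G$, which is almost surely nonzero. No minimizer lies in the interval, and we let $M\to\infty$. ∎

### A.2 Proof of Theorem 4.1

Half the squared distance to a closed convex set has gradient equal to the point minus its projection. The chain rule then gives $\nabla\rho=\psi$.

**Part (a).** Put $z_u=e^{ib_u}$ on the first factor and $z_v=e^{-ib_v}$ on the second. The map $M\mapsto\operatorname{diag}(z)M\operatorname{diag}(z)^*$ preserves the constraints and multiplies $m_l$ by $e^{i(Zb)_l}$. So $\rho$ is invariant, and differentiation gives the other two claims.

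**Part (b).** We have $|m_l|\le1$ on $\mathcal C$, and the projection is nonexpansive. This gives both bounds on $\psi$. Next, $\rho$ is the minimum over $M$ of the sum of the terms $\frac12|e^{ir_l}-M_{u_lv_l}|^2$, each of which lies in $[0,2]$. This gives the last claim. Taking $M=\mathbf 1\mathbf 1^\top$ gives the bound on $\rho$.

**Part (c).** Write $\zeta=e^{i(r+\xi)}$, and let $M$ represent its projection $m$. Let $(g_u)$ be a centered circular complex Gaussian vector with covariance $M$, and put $z_u=g_u/|g_u|$. Given $\zeta$,

$$
E|g_{u_l}-\zeta_lg_{v_l}|^2=2-2\operatorname{Re}(\overline{\zeta_l}m_l)\le2|\zeta_l-m_l|,
\qquad
|z_{u_l}-\zeta_lz_{v_l}|\le\frac{2|g_{u_l}-\zeta_lg_{v_l}|}{|g_{u_l}|}.
$$

A standard complex Gaussian variable satisfies $E|g|^3<1.33$ and $E|g|^{-3/2}<3.63$. By Hölder's inequality,

$$
E|z_{u_l}\overline{z_{v_l}}-\zeta_l|\le6\sqrt2\,|\zeta_l-m_l|^{1/2}.
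$$

The vector $(z_{u_l}\overline{z_{v_l}})_l$ has the form $e^{iZb}$. Averaging over $l$ and applying Jensen's inequality gives

$$
\min_b\frac1n\|\zeta-e^{iZb}\|_1\le11\{\rho(r+\xi)/n\}^{1/4}. \tag{3}
$$

Put $t=384^{-1/\gamma}$. One effect in each connected component can be set to zero without changing $Zb$. Round the other $q$ effects, modulo $2\pi$, to a grid of spacing at most $t$. This gives at most $(8/t)^q$ vectors that approximate every $e^{iZb}$ entrywise within $t$.

Let $\zeta'$ be one of these vectors. The density bound, together with $|e^{ix}-1|\ge2|x|/\pi$ on $[-\pi,\pi]$, gives $E\exp(-|\zeta_l-\zeta'_l|/t)\le\pi t$. By independence and Markov's inequality,

$$
P(\|\zeta-\zeta'\|_1\le2tn)\le(e^2\pi t)^n\le(24t)^n .
$$

So the left side of (3) is at most $t$ with probability at most

$$
(8/t)^q(24t)^n\le(192\,t^\gamma)^n=2^{-n}.
$$

Hence $\rho(r+\xi)\ge n(t/11)^4=2c_0n$ with probability at least $1/2$.

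**Part (d).** Since $\psi$ is $2$-Lipschitz, $|\operatorname{div}\psi|\le2n$ almost everywhere. This gives the upper bound.

Let $H(\tau)=E\rho(r+\vartheta g+\tau\xi)$. Integration by parts gives

$$
H'(\tau)=E\,\xi^\top\psi(r+\vartheta g+\tau\xi)=\tau E\operatorname{div}\psi(r+\vartheta g+\tau\xi).
$$

The first expression shows that $H'$ is $2n$-Lipschitz. The second shows that $n\lambda$ is a Riemann sum for $H'$. Therefore

$$
n\lambda(r,\vartheta)=\frac1K\sum_kH'(\tau_k)\ge H(1)-H(0)-\frac nK .
$$

Part (c) gives $H(1)\ge c_0n$. The inequality $\rho(r+x)\le\rho(r)+x^\top\psi(r)+\|x\|^2$ gives $H(0)\le\rho(r)+n\vartheta^2$. Finally, $1/K\le c_0/4$. ∎

### A.3 The Score under Adversarial Responses

Let $\mathcal W$ be the set of vectors in $\mathbb R^n$ with at most $\varepsilon n$ nonzero entries.

**Lemma A.1.** *Assume (A1). Fix $r\in\mathbb R^n$, $\omega\in[1,n/2]$, and $\delta\in\mathbb R^p$ with $\vartheta=\|\delta\|_\Gamma\le1$. There are random scalars $\widehat\lambda(w)$, $w\in\mathcal W$, and an absolute constant $C$ such that each of the following holds with probability at least $1-3Ke^{-\omega}$.*

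a) $\displaystyle\sup_{w\in\mathcal W}|\widehat\lambda(w)-\lambda(r,\vartheta)|\le C(\sqrt\varepsilon+\sqrt{\omega/n})$.

b) *For any one fixed $\theta\in\mathbb R^p$,*
$$
\sup_{w\in\mathcal W}\Big|\frac1n\theta^\top G^\top W(r+G\delta+w)-\widehat\lambda(w)\,\theta^\top\Gamma\delta\Big|\le C\|\theta\|_\Gamma(\bar\varepsilon+\sqrt{\omega/n}).
$$

*The scalars $\widehat\lambda(w)$ do not depend on $\theta$.*

*Proof.* Put $\varsigma_k^2=\vartheta^2+\tau_k^2\le2$. Write $G\delta+\tau_k\xi=\varsigma_kg_k$, so that each $g_k$ is a standard Gaussian vector. Define

$$
\widehat\lambda(w)=\frac1{nK}\sum_{k=1}^K\frac{\tau_k}{\varsigma_k}\,g_k^\top\psi(r+\varsigma_kg_k+w).
$$

*Part (a).* Integration by parts gives $E\widehat\lambda(0)=\lambda(r,\vartheta)$. In $g_k^\top\psi(r+\varsigma_kg_k)$, replace the first factor by its projection onto the ball of radius $2\sqrt n$. This changes the variable with probability at most $e^{-n/2}$, and changes its mean by $O(\sqrt n)$. The new function of $g_k$ is $7\sqrt n$-Lipschitz, so (T1) controls $\widehat\lambda(0)$.

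If $\|g_k\|\le2\sqrt n$, adding $w$ changes the inner product by at most $2\sqrt n\cdot4\sqrt{\varepsilon n}$. Since $\tau_k\le\varsigma_k$, a union bound over $k$ proves Part (a).

*Part (b).* Regressing $G\theta$ on $g_k$ gives

$$
G\theta=\frac{\theta^\top\Gamma\delta}{\varsigma_k}\,g_k+\alpha_kg_k',\qquad0\le\alpha_k\le\|\theta\|_\Gamma,
$$

where $g_k'$ is standard Gaussian and independent of $g_k$. The difference to be bounded therefore equals

$$
\frac1{nK}\sum_k\tau_k\alpha_kY_k(w),\qquad Y_k(w)=g_k'^\top\psi(r+\varsigma_kg_k+w).
$$

Given $g_k$, the process $Y_k$ is centered Gaussian with variance at most $n$. Let $\widetilde g\in\mathbb C^n$ have independent standard normal real and imaginary parts. By Theorem 4.1(b), the increments of $Y_k$ are dominated by those of

$$
2\operatorname{Re}\sum_l\widetilde g_l(e^{iw_l}-1).
$$

Put $x=\sqrt{2\log(1/\varepsilon)}$, the case $\varepsilon=0$ being immediate. Since $P(|\widetilde g_l|>t)=e^{-t^2/2}$, (T2) gives

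$$
E\sup_wY_k(w)\le4E\max_{|I|\le\varepsilon n}\sum_{l\in I}|\widetilde g_l|\le4\varepsilon nx+4nE(|\widetilde g_1|-x)_+\le Cn\bar\varepsilon .
$$

The supremum is $\sqrt n$-Lipschitz in $g_k'$. Apply (T1) to $Y_k$ and $-Y_k$, and take a union bound over $k$. ∎

We will also use the following consequence of (A2) and Theorem 4.1(b):

$$
h\ge2\sigma/a\quad\Longrightarrow\quad D(\mathbf e/h)^2\le\sigma^2/h^2+a^2/2\le\tfrac34a^2 . \tag{4}
$$

### A.4 Proof of Theorem 4.2

By (4) and Theorem 4.1(d), we have $\lambda(\mathbf e/h,\vartheta)\in[c_0/2,2]$ for all $\vartheta\le2a$. Also $\nu\le\|\beta\|_\Gamma\le ah$. So the signal conditions make $\varepsilon$ and $\omega/n$ as small as needed when $C$ is large.

In case (a), Theorem 4.1(a) gives

$$
U_j=n^{-1}\iota_j^\top G^\top W(\mathbf e/h+G\beta/h+w)
$$

for some $w\in\mathcal W$. Apply Lemma A.1 with $\theta=\iota_j$ for each $j$. Outside an event of probability $Cpe^{-\omega}$, there is $\widehat\lambda\in[c_0/4,3]$ such that

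$$
\max_j|U_j-\widehat\lambda(\Gamma\beta)_j/h|\le C'(\bar\varepsilon+\sqrt{\omega/n}).
$$

In case (b), let $V_j^\circ$ be the utility computed from the clean data. At most $3\varepsilon n$ observations differ in their response, $j$-th covariate or labels. Theorem 4.1(b) gives $|V_j-V_j^\circ|\le12\varepsilon$.

By invariance, $V_j^\circ$ is a function of the $n$ independent pairs consisting of a row of $G$ and an entry of $\xi$. Its differences are bounded by $4/n$. By (T3), $|V_j^\circ-EV_j^\circ|\le\sqrt{8\omega/n}$, except with probability $2e^{-\omega}$.

Let $\Phi(v)=E\,R(\mathbf e/h+\sqrt v\,g)$, so that $\Phi'(v)=n\lambda(\mathbf e/h,\sqrt v)/2$. Put $v_\pm=\|\beta/h\pm a\iota_j\|_\Gamma^2\le4a^2$, and note that $v_+-v_-=4a(\Gamma\beta)_j/h$. By the mean value theorem,

$$
EV_j^\circ=\frac{\Phi(v_+)-\Phi(v_-)}n=\lambda_j\frac{(\Gamma\beta)_j}h,\qquad\lambda_j\in[ac_0,4a].
$$

In both cases, each utility is therefore within $\lambda_-\nu/(4h)$ of $\lambda_j(\Gamma\beta)_j/h$. Here $\lambda_j\in[\lambda_-,\lambda_+]$, a positive interval depending only on $\gamma$. Every active covariate has absolute utility at least $3\lambda_-\nu/(4h)$. Any covariate reaching this level has $|(\Gamma\beta)_j|\ge\lambda_-\nu/(2\lambda_+)$. Since $\|\Gamma\beta\|^2\le\lambda_{\max}(\Gamma)\|\beta\|_\Gamma^2$, there are at most $d$ such covariates. ∎

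### A.5 Proof of Theorem 4.3

Put $\mathcal E=\bar\varepsilon+\sqrt{d\log p/n}$, which is as small as needed when $c$ is small.

**Step 1: a uniform event.** We claim that the following hold with probability at least $1-p^{-d}$.

First, $\|G\theta\|\le2\sqrt n\|\theta\|_\Gamma$ for all $2d$-sparse $\theta$.

Second, let $h=(1-\chi/4)^kh_0$, with $0\le k\le T$, satisfy $D(\mathbf e/h)\le9a$. Let $\delta$ be $2d$-sparse with $\|\delta\|_\Gamma\le a$, and let $w\in\mathcal W$. Then there is $\widehat\lambda\in[c_0/4,3]$ such that

$$
\max_{|I|\le2d}\Big\|\Big\{\frac1nG^\top W(\mathbf e/h+G\delta+w)-\widehat\lambda\,\Gamma\delta\Big\}_I\Big\|\le C\mathcal E . \tag{5}
$$

The first statement follows from (T1) and a union bound over supports.

For the second, take on each support of size $2d$ an $n^{-1/2}$-net of the admissible $\delta$ in the norm $\|\cdot\|_\Gamma$. Take also a $1/2$-net of the Euclidean unit sphere for $\theta$. Since $n,T\le p$, there are at most $p^{Cd}$ triples $(h,\delta,\theta)$. Apply Lemma A.1 to all of them, with $\omega$ a large multiple of $d\log p$. Theorem 4.1(d) gives

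$$
\lambda(\mathbf e/h,\|\delta\|_\Gamma)\ge\tfrac34c_0-\tfrac{81}2a^2-a^2>c_0/3,
$$

so $\widehat\lambda\in[c_0/4,3]$. This proves (5) for $\delta$ in the net.

For general $\delta$, use the scalar $\widehat\lambda$ of a nearest net point with the same support. By the first statement and the Lipschitz property of $W$, the left side of (5) changes by at most $11\sqrt{L/n}$. This proves the claim.

**Step 2: one round.** Write $\Delta_t=\beta-\beta^{(t)}$. We show by induction that

$$
\sqrt L\|\Delta_t\|\le ah_t,\qquad D(\mathbf e/h_t)\le9a. \tag{6}
$$

This holds at $t=0$ by the choice of $h_0$ and (4).

Assume (6). Let $z$ be the vector to which $H_d$ is applied, let $I_0$ be the set of $d$ retained indices, and put $I=I_0\cup\mathcal S_0$. By Theorem 4.1(a), we can apply (5) with $\delta=\Delta_t/h_t$. The matrix $\widehat\lambda\Gamma/(3L)$ has its spectrum in $[\chi,1]$. Hence

$$
\|z_I-\beta\|\le(1-\chi)\|\Delta_t\|+Ch_t\mathcal E,
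$$

where $z_I$ is padded with zeros.

Let $z_*=\min_{j\in I_0}|z_j|$. The vector $z_I-\beta^{(t+1)}$ has at most $s$ nonzero entries, each at most $z_*$ in absolute value. The indices in $I_0\setminus\mathcal S_0$ show that $\|z_I-\beta\|^2\ge(d-s)z_*^2$. Therefore

$$
\|\Delta_{t+1}\|\le\Big(1+\sqrt{\frac s{d-s}}\Big)\|z_I-\beta\| .
$$

For $d\ge(1+4/\chi^2)s$, this gives

$$
\|\Delta_{t+1}\|\le(1-\chi/2)\|\Delta_t\|+Ch_t\mathcal E . \tag{7}
$$

For small $\mathcal E$ it follows that $\sqrt L\|\Delta_{t+1}\|\le ah'$. This is the first part of (6), whichever scale is chosen next.

**Step 3: the scale.** The function $\sqrt nD(r)$ is the distance from $e^{ir}$ to $\mathcal C$, and it is invariant under adding $Zb$. For $\varepsilon\le a^2$,

$$
\Big|D\Big(\frac{y-X\beta^{(t+1)}}{h'}\Big)-D\Big(\frac{\mathbf e}{h'}\Big)\Big|\le\frac{\|G\Delta_{t+1}\|}{h'\sqrt n}+2\sqrt\varepsilon\le4a .
$$

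If $h'$ is accepted, then $D(\mathbf e/h')\le9a$. Otherwise the scale is unchanged. This completes the induction.

By (4), every $h'\ge2\sigma/a$ is accepted. Consequently,

$$
h_t\le\max\{3\sigma/a,\ (1-\chi/4)^th_0\}.
$$

Substituting this in (7) and summing the geometric series proves Part (a). Part (b) follows because $j\notin\widehat{\mathcal S}$ implies $|\beta_j|\le\|\widehat\beta-\beta\|$. ∎

### A.6 Proof of Theorem 4.4

The Fejér kernel

$$
\mathcal K(t)=\frac1J+\sum_{k=1}^{J-1}f_k\cos kt=\Big|\frac1J\sum_{k=1}^Je^{ikt}\Big|^2
$$

satisfies $\mathcal K(t)\ge\max\{0,\,1-J^2t^2/12\}$. Also, $\sum_kf_k\le1$ and $\sum_kf_k^2\le2/J$.

**The value at $\beta^*$.** Let $b'=\{b+B(\beta-\beta^*)\}/h$. At frequency $k$, choose $m=e^{ikZb'}$, using the observed labels. This gives

$$
F\big((y-X\beta^*)/h\big)\ge\frac1n\sum_l\mathcal K(t_l)-\frac1J,
$$

where $t_l=\{\mathbf e+G(\beta-\beta^*)\}_l/h$ for every clean observation.

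At least $(1-\varepsilon-\eta/10)n$ observations are clean and have an error of size at most $\sigma$. Except with probability $e^{-n/2}$, we have $\|G(\beta-\beta^*)\|\le2\sigma\sqrt n$. The sum of $t_l^2$ over these observations is then at most $10n\sigma^2/h^2$. Since $\mathcal K\ge0$ on the remaining observations, for large $C_0$ we obtain

$$
F\big((y-X\beta^*)/h\big)\ge1-\varepsilon-\eta/2. \tag{8}
$$

**The value at a distant point.** Fix $\beta'$ with $\|\beta'-\beta\|_\Gamma\ge h$, and let $\zeta=\exp[i\{\mathbf e+G(\beta-\beta')\}/h]$. The $\zeta_l$ are independent, and their angles have densities at most one. For $m^{(1)},\dots,m^{(J-1)}$ in the set $\mathcal C$ of the true design, put

$$
\phi_l=\sum_kf_k\operatorname{Re}\big(\zeta_l^k\,\overline{m_l^{(k)}}\big),\qquad\Xi=\sup_{m^{(1)},\dots,m^{(J-1)}}\sum_l|\phi_l| .
$$

The effects can be absorbed into the matrices $M$ as in Theorem 4.1(a). Each corrupted observation contributes at most one. So, whichever observations are corrupted,

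$$
F\big((y-X\beta')/h\big)\le\varepsilon+\Xi/n .
$$

For fixed $m^{(k)}$, the density bound and orthogonality of the frequencies give $E\phi_l^2\le\pi\sum_kf_k^2\le2\pi/J$. By (T4),

$$
E\,\Xi\le\frac{3n}{\sqrt J}+2\sum_kf_k\,E\max_{m\in\mathcal C}\Big|\sum_l\mathsf s_l\zeta_l^k\,\overline{m_l}\Big| .
$$

Apply (T5). Split $z$ on each factor, and also $\zeta_l^k$, into real and imaginary parts. This gives eight real bilinear forms, each maximized in absolute value at a sign vector in $\{\pm1\}^N$. Given $\zeta$, each maximum is over $2^{N+1}$ sums of independent signs with coefficients in $[-1,1]$. Its expectation is at most $\sqrt{2n(N+1)\log2}$. Thus

$$
E\max_{m\in\mathcal C}\Big|\sum_l\mathsf s_l\zeta_l^k\,\overline{m_l}\Big|\le C\sqrt{nN}\le C\sqrt{2nq}. \tag{9}
$$

Each $\zeta_l$ changes $\Xi$ by at most one. By (T3), except with probability $e^{-\eta^2n/2}$,

$$
F\big((y-X\beta')/h\big)\le\varepsilon+C'\sqrt{q/n}+\frac3{\sqrt J}+\frac\eta2\le\varepsilon+C'\sqrt{q/n}+\eta .
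$$

For large $C_0$, this is smaller than the right side of (8) by at least $\eta/2$. A union bound over $\mathcal B$ completes the proof. The same margin shows that computing $F$ to accuracy $\eta/8$ suffices. ∎

### A.7 Proof of Proposition 4.5

For Part (a), the total variation distance between $N(\theta x,\sigma_0^2)$ and $N(0,\sigma_0^2)$ is at most $\theta|x|/(\sigma_0\sqrt{2\pi})$. Its mean over $x\sim N(0,1)$ is at most $\varepsilon/\pi$. Use a maximal coupling independently for each observation. With probability tending to one, this changes at most $\varepsilon n$ responses. The coupled response is independent of $(X,j)$, so on the coupled data any procedure retains $j$ with probability at most $d/p$.

For Part (b), fix any $\delta\in\mathbb R^p$ and $q$ linearly independent rows of $Z$. Choose $b'$ so that $Zb'$ and $X\delta$ agree on these rows. The clean responses under $(\beta,b)$ and $(\beta+\delta,b-b')$ differ in at most $n-q$ places. Changing at most $\lceil(n-q)/2\rceil$ entries of each makes them identical. Under one of the two models, the error is then at least $\|\delta\|/2$ with probability at least $1/2$. ∎

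### A.8 Proof of Theorem 5.1

**Part (a).** Apply Theorem 4.4 with $\sigma=1$, $\eta=(1/2-\varepsilon)/2$, $\theta\ge h$ and $\mathcal B=\{\theta\iota_1,\dots,\theta\iota_p\}$. Since $q/n\to0$, this settles the case of two factors.

For three factors, replace $\mathcal C$ by the convex hull of the vectors $e^{iZb}$. This set is invariant under multiplication by $e^{iZb}$, and its entries have modulus at most one. The bound $C\sqrt{nN}$ in (9) follows by splitting into sixteen real trilinear forms, without using (T5). The rest of the proof of Theorem 4.4 is unchanged.

**Part (b).** Given an instance of the problem in (H), draw $X$, $j$ and $\mathbf e$. Let $y_l$ be the unique number in $[Q,2Q)$ such that

$$
y_l\equiv\ell_l+\theta X_{lj}+\mathbf e_l\pmod Q .
$$

Run the screening procedure on these data, and declare the instance planted if it retains $j$.

Under the null law, $\ell_l+\mathbf e_l$ is uniform on $[0,Q)$. Hence $y$ is independent of $X$, $j$ and the design, and the test declares the instance planted with probability at most $d/p$.

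Under the planted law, put

$$
y_l^\circ=\theta X_{lj}+b_{u_l}+b_{v_l}+b_{w_l}+\mathbf e_l .
$$

We have $y_l=y_l^\circ$ whenever the label is noise-free and $y_l^\circ\in[Q,2Q)$. As $Q\to\infty$, the variable $y_l^\circ/Q$ converges in law to a sum of three independent uniform variables on $[0,1]$. This sum lies in $[1,2)$ with probability $2/3$. We can therefore fix $Q$ and $\eta$ so that $P(y_l\ne y_l^\circ)<\varepsilon$.

Given the design, the events $\{y_l\ne y_l^\circ\}$ have equal probabilities. Two of them are independent unless the observations share a level, which happens with probability at most $3/N$. By Chebyshev's inequality, fewer than $\varepsilon n$ of the events occur with probability tending to one.

Up to an event of probability $o(1)$, the vector $y$ is thus a (C1)-contaminated sample from the three-factor model. A success probability exceeding $d/p$ by a nonvanishing amount would contradict (H). ∎
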